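# A self-paced Baum-Welch reaction network which converges from every normalized positive state when its enzyme is scarce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Wiuf, Behera and Gopalkrishnan proposed a mass-action reaction network for learning the parameters of a Hidden Markov Model (HMM). They showed that its positive equilibria are Baum-Welch fixed points, and that its Expectation and Maximization halves each converge while the other is frozen. We modify the network so that the two halves provably converge when run together. The new network is paced by an enzyme, and its size remains linear in the length $L$ of the observed sequence. Assume that the initial distribution of the HMM is positive, that rate constants agree within each block of reactions, and that the total enzyme is below an explicit threshold of order $L^{-2}$ which is independent of the data. Then every solution starting from a normalized positive state converges to a Baum-Welch fixed point satisfying the Karush-Kuhn-Tucker conditions, even if that point is on the boundary. Convergence to a nondegenerate limit is exponential, and for almost every start such a limit is a strict local maximum of the likelihood. We also disprove the convergence conjecture for the original network, using two hidden states, two symbols and arbitrary permissible rates.

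## 1 Introduction

A computer running an iterative algorithm finishes one step before it begins the next. In a well-mixed solution all steps run at once, and each reads values that the others are still changing. To know that a reaction network implements an algorithm, one must therefore know where its coupled dynamics goes.

Singh, Wiuf, Behera and Gopalkrishnan [1] translated the Baum-Welch algorithm for HMMs into a reaction network whose size is linear in the sequence length. They proved that Baum-Welch fixed points are equilibria, that *positive* equilibria are Baum-Welch fixed points, and that the E step and the M step *separately* converge exponentially fast. The journal version [2] also treats positive fixed points and the two steps in isolation. A simulation in [1] stops at a wrong answer on the boundary, and the authors conjectured that this cannot happen when a positive Baum-Welch fixed point exists. We know of no convergence theorem for the coupled dynamics.

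In this article **we give a network of linear size whose coupled dynamics converges to a Baum-Welch fixed point**. Throughout, the initial distribution of the HMM is positive and is not learned.

1. In Section 3 we describe the network. It removes the leader species of [1] and adds a pacing enzyme. We require one rate constant per block of reactions, and initial concentrations that sum to one in each block.
2. Theorem 1 shows that equilibria in which all active forms of the enzyme are present correspond exactly to Baum-Welch fixed points, including those on the boundary.
3. Theorem 2 is the main result. If the total enzyme obeys the explicit bound (4), then for every observed sequence, every solution with a positive initial state converges to such an equilibrium. The limit satisfies the Karush-Kuhn-Tucker (KKT) conditions for maximum likelihood.
4. Under the same bound, Theorem 3 gives a second-order optimality condition for almost every start. Theorem 4 shows that convergence is always at least algebraic, and is exponential with an explicit exponent when the limit is nondegenerate.
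5. Theorem 5 disproves the conjecture of [1], so the network did have to be changed. The counterexamples have two hidden states and two symbols, and allow all permissible rates and arbitrarily long sequences.

## 2 Hidden Markov Models and Baum-Welch Fixed Points

Fix finite sets $H$ of hidden states and $V$ of symbols, a positive distribution $\pi$ on $H$, and a sequence $v\in V^L$ with $L\ge2$. The unknowns are the row-stochastic **transition matrix** $\theta=(\theta_{gh})$ and **emission matrix** $\psi=(\psi_{hw})$. We list their entries in one **parameter vector** $p=(p_e)$.

It is convenient to put a dummy state $\circ$ at position $0$ and to write $\theta_{\circ h}=\pi_h$. For $0\le l<L$ let
$$M_l(g,h)=\theta_{gh}\psi_{hv_{l+1}},$$
where $g=\circ$ if $l=0$ and $g\in H$ otherwise. The forward and backward vectors [3] are
$$\hat\alpha_0=1,\quad \hat\alpha_{l+1}=\hat\alpha_lM_l,\qquad \hat\beta_L=(1,\dots,1)^T,\quad \hat\beta_l=M_l\hat\beta_{l+1}.$$
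Hats distinguish these functions of $p$ from concentrations. The **likelihood** is the polynomial $P(p)=\sum_h\hat\alpha_{lh}\hat\beta_{lh}$, which does not depend on $l$. Put $f=\log P$.

Suppose $P(p)>0$, and let $Q$ be the posterior law of the hidden path $(Y_0,\dots,Y_L)$. The **E step** computes
$$\hat\xi_{lgh}=Q(Y_l=g,\,Y_{l+1}=h)=\hat\alpha_{lg}M_l(g,h)\hat\beta_{l+1,h}/P .$$
Say that $(l,g,h)$ **uses** $e$ if $p_e$ is a factor of $M_l(g,h)$. A triple uses at most two parameters. The expected counts and their row totals are
$$n_e=\sum_{(l,g,h)\text{ uses }e}\hat\xi_{lgh}=p_e\,\partial_ef,\qquad N_e=\sum_{e'\text{ in the row of }e}n_{e'} .$$
The **M step** replaces $p_e$ by $n_e/N_e$, leaving rows with $N_e=0$ unchanged.

**Definition 1.** A parameter vector $p$ is a **Baum-Welch fixed point** if $P(p)>0$ and $n_e=p_eN_e$ for all $e$. It is a **KKT point** if in addition $\partial_ef\le N_e$ for all $e$. The **face** of $p$ is the set of parameter vectors with the same support. A KKT point is **nondegenerate** if $\partial_ef<N_e$ whenever $p_e=0$, and the Hessian of $f$ along its face is nonsingular.

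Every local maximum of $f$ is a KKT point. A fixed point need not be one, because the M step cannot revive a parameter that is zero.

Write $\|a\|_p^2=\sum_{e:\,p_e>0}a_e^2/p_e$. We measure the failure of the fixed point equations by
$$G(p)=\big\|(n_e-p_eN_e)_e\big\|_p .$$
For a nonnegative vector $a$, we write $|a|$ for the sum of its entries.

## 3 Self-Paced Chemical Baum-Welch Algorithm

### 3.1 Reaction Networks

We use deterministic mass-action kinetics. A reaction $\sum a_iX_i\to\sum b_iX_i$ with rate constant $k$ contributes $k(b_i-a_i)\prod_jx_j^{a_j}$ to $\dot x_i$. Where no confusion can arise, a species and its concentration share a symbol.

### 3.2 Self-Paced Baum-Welch Reaction Network

As in [1], there are species $\theta_{gh},\psi_{hw},\alpha_{lh},\beta_{lh},\xi_{lgh}$. There are also constant catalysts $\pi_h$, $\beta_{Lh}$ and $E_{lw}$, the last of which encode the data. We omit the species $\gamma$ of [1], since their values are marginals of $\xi$.

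The species of the E step are divided into the $3L-2$ **blocks** of Table 1. Let $J$ be the set of these blocks. Block $j$ has a concentration vector $x_j=(x_{ji})_i$, an exact counterpart $\hat x_j$ from Section 2, and a rate constant $k_j$. Each species has a list of **catalyst sets**. Its **drive** $c_{ji}$ is $k_j$ times the sum of the corresponding monomials.

**Table 1.** The blocks of the E step. Free indices run over all their values. The species $\alpha_{0\circ}$ is omitted and has value $1$, and $\theta_{\circ h}$ means $\pi_h$.

| Block $j$ | Species | Catalyst sets | Drive |
|---|---|---|---|
| $\alpha_l$, $1\le l<L$ | $\alpha_{lh}$ | $\alpha_{l-1,g}+\theta_{gh}+\psi_{hw}+E_{lw}$ | $k_j(\alpha_{l-1}M_{l-1})_h$ |
| $\beta_l$, $1\le l<L$ | $\beta_{lg}$ | $\theta_{gh}+\psi_{hw}+E_{l+1,w}+\beta_{l+1,h}$ | $k_j(M_l\beta_{l+1})_g$ |
| $\xi_l$, $0\le l<L$ | $\xi_{lgh}$ | $\alpha_{lg}+\theta_{gh}+\psi_{hw}+E_{l+1,w}+\beta_{l+1,h}$ | $k_j\alpha_{lg}M_l(g,h)\beta_{l+1,h}$ |

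The enzyme has an idle form $B$, an active form $S_j$ for each $j\in J$, and an active form $S_0$ for the M step. There are three groups of reactions.

**Expectation.** For every $j\in J$, all $i'\ne i$ and every catalyst set $C$ of $x_{ji}$,
$$x_{ji'}+S_j+C\xrightarrow{k_j}x_{ji}+S_j+C .$$

**Maximization.** Each row of $\theta$ or $\psi$ forms a further block with its own rate constant, written $k_e$ for any entry $e$ of the row. For all $h'\neq h$ and $w'\ne w$,
$$\theta_{gh'}+\xi_{lgh}+2S_0\xrightarrow{k_e}\theta_{gh}+\xi_{lgh}+2S_0\qquad(1\le l<L),$$
$$\psi_{hw'}+\xi_{lgh}+E_{l+1,w}+2S_0\xrightarrow{k_e}\psi_{hw}+\xi_{lgh}+E_{l+1,w}+2S_0\qquad(0\le l<L).$$

**Pacing.** For every $j\in J$ and every catalyst set $C$ of a species in block $j$,
$$B+S_j\xrightarrow{1}2S_j,\qquad 2S_j+C\xrightarrow{k_j}S_j+B+C,\qquad B+S_0\xrightarrow{1}2S_0,\qquad 2S_0\xrightarrow{1}S_0+B .$$

The network keeps the futile-cycle design of [1]: every reaction converts a single molecule into another in the presence of catalysts, and the opposite conversion is also available.

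> **Algorithm 1: Self-Paced Chemical Baum-Welch Algorithm**
>
> **Input:** $\pi$, a sequence $v\in V^L$, and an amount of enzyme $\tau>0$.
>
> **Output:** the limit of $(\theta,\psi)$.
>
> 1. Set the species $\pi_h$ to their given values and $\beta_{Lh}=1/|H|$. Set $E_{lw}=1$ if $w=v_l$ and $E_{lw}=0$ otherwise.
> 2. Give all other species positive concentrations such that every block sums to $1$ and the forms of the enzyme sum to $\tau$.
> 3. Let all reactions run simultaneously.

A **state** is a nonnegative concentration vector with these constants and totals. It is **positive** if all non-constant species are present. The states form an invariant compact polytope, so solutions exist for all time, and positive states stay positive.

Put $Z_j=|c_j|$. Define $\tilde n_e,\tilde N_e$ like $n_e,N_e$, with the concentrations $\xi$ in place of $\hat\xi$. The mass-action equations are
$$\dot x_j=s_j\,(c_j-Z_jx_j),\tag{1}$$
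$$\dot p_e=k_es_0^2\,(\tilde n_e-p_e\tilde N_e),\tag{2}$$
$$\dot s_j=s_j(b-s_jZ_j),\qquad \dot s_0=s_0(b-s_0).\tag{3}$$

*Remark 1.* In [1] every conversion within a block passes through one leader species, so the block freezes if its leader dies out. Allowing all conversions removes this obstacle. A second obstacle is that the relaxation rate $Z_j$ has no positive lower bound over the states. Equation (3) deals with this by moving enzyme to the slow blocks, so that the rates $s_jZ_j$ approach the common value $s_0$. The M step needs two copies of $S_0$ in our argument. One matches this common rate, and the other offsets the size of $\partial_ef$, which can be of order $1/Z_j$.

## 4 Analysis and Examples

The network has $O(L|H|^2+L|V|+|H||V|)$ species, the same order as in [1]. It has $O(L|H|^4|V|+L|H|^2|V|^2)$ reactions, each with at most seven reactant molecules.

Our first theorem extends the correspondence of fixed points to the boundary of parameter space.

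**Theorem 1.** *For all positive $k_j,k_e,\tau$, reading off $p$ is a bijection from the equilibrium states with $s_0>0$ and all $s_j>0$ onto the Baum-Welch fixed points. At these equilibria $x_j=\hat x_j/|\hat x_j|$ for all $j\in J$.*

The proof is in Appendix A.1.

Let $\overline k_E,\underline k_E$ be the largest and smallest of the $k_j$, and $\overline k_M,\underline k_M$ the largest and smallest of the $k_e$. We call the enzyme **scarce** if
$$\tau\,\overline k_E\,\overline k_M\le(100L)^{-2}.\tag{4}$$
This condition does not involve $H$, $V$, $\pi$, the observed symbols, or the choice of initial state.

**Theorem 2.** *Assume (4). For every $v\in V^L$ and every positive initial state, the solution of (1)–(3) converges to one of the equilibria in Theorem 1. Its parameter vector $p^*$ is a Baum-Welch fixed point and a KKT point.*

The proof is in Appendices A.2–A.4. It first shows that the E step eventually tracks its exact values to within a small relative error, however small the concentrations become. From then on, the log-likelihood minus a weighted sum of squared Hellinger distances is nondecreasing.

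The next theorem shows that strict saddles are almost never reached.

**Theorem 3.** *Assume (4). For Lebesgue-almost every positive initial state, the Hessian of $f$ along the face of $p^*$ is negative semidefinite. For these initial states, $p^*$ is a strict local maximum of the likelihood whenever it is nondegenerate.*

We can also bound the speed of the whole system. Let $\Lambda=|H|\max\{L,\,1/\min_h\pi_h\}$.

**Theorem 4.** *Assume (4), and consider a solution with a positive initial state.*

1. *Its distance to its limit is $O(t^{-a})$ for some $a>0$.*
2. *The limit $s^*$ of $s_0$ satisfies $s^*\ge\tau/(2+3L\Lambda^3/\underline k_E)$.*
3. *Suppose that $\kappa\,|f(p)-f(p^*)|\le G(p)^2$ for some $\kappa>0$ and all parameter vectors near $p^*$. Such a $\kappa$ exists if $p^*$ is nondegenerate. Then the distance to the limit is $O(e^{-\nu t})$, where*
$$\nu=\tfrac1{50}\min\{\kappa\,\underline k_M(s^*)^2,\ s^*/L\}.$$

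The proof of Theorem 3 is in Appendix A.5, and that of Theorem 4 in Appendix A.6.

*Example 1.* Set every rate constant to $1$ and take $\tau=(100L)^{-2}$. Then $\nu\ge c\min\{\kappa,1\}(L\Lambda)^{-6}$ for an absolute constant $c>0$. The asymptotic cost of pacing is thus at most polynomial in $L$, $|H|$ and $1/\min_h\pi_h$, although the likelihood may be exponentially small in $L$.

The last theorem concerns the original network of [1], whose equations are recalled in Appendix A.7.

**Theorem 5.** *Let $|H|=|V|=2$, choose any leaders, and suppose that both symbols occur among $v_2,\dots,v_L$. If $v_1\ne v_2$, exclude one value of $\pi$, determined by $v$ and the hidden leader. Then a positive Baum-Welch fixed point exists. Nevertheless, for every choice of rates permissible in the sense of [1], there is a nonempty open set of normalized positive initial states from which the network of [1] converges to a limit whose parameters are not a Baum-Welch fixed point.*

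The proof is in Appendix A.7.

*Example 2.* The sequence of length $25$ that is learned successfully in [1, Example 1] begins with two equal symbols. By Theorem 5, the same network fails on it from an open set of other initial states. Long sequences from a positive HMM do not avoid the problem, since with probability bounded away from zero they begin with two equal symbols and contain both symbols afterwards.

## 5 Related work

The closest work is [1,2], from which we take the catalytic conversions and the encoding of the data. The simulations in [2] show the log-likelihood increasing along trajectories. Lemma 3 below proves a corrected form of this monotonicity for our network. Remark 3 of [1] asks how the topology of the conversions affects spurious equilibria and basins of attraction. Theorems 1, 2 and 5 address this for the star and for the paced complete graph.

Virinchi, Behera and Gopalkrishnan [4] give a network for Expectation-Maximization in log-linear models, along which a relative entropy decreases. Applied to an HMM, it needs a species for each hidden path. Napp and Adams [5] compile belief propagation into reactions, with the model parameters held fixed.

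Chemical schemes for training neural networks face the same problem of coordination. Fan et al. [6] order the steps with a chemical oscillator. The scheme of [7] runs in one pot and is analyzed to leading order in a small learning rate. Outside chemistry, relaxing forward, adjoint and parameter variables together goes back to Pineda [8], and Flynn [9] studies a discrete method of this kind with adaptive time scales. Here the reactions themselves adjust the time scales, and one explicit threshold works for all positive initial states.

Several tools in our proofs are standard. These are composite Lyapunov functions for systems with two time scales [10], square-root coordinates for replicator equations [11], Łojasiewicz's finite-length argument [12], and the use of center-stable manifolds to exclude saddles [13,14].

## 6 Discussion

We have shown that a clock-free network of linear size can run both steps of the Baum-Welch algorithm at once and still reach a correct fixed point. Compared with [1], it uses more reactions per position and requires the bound (4). It also requires one rate constant per block, whereas [1] allows one per pair of interconverting species.

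As with the Baum-Welch algorithm itself, the limit need not be a global maximum. Theorem 4 describes the final approach to the limit and does not bound the length of the transient.

We do not know whether the order $L^{-2}$ in (4) is necessary, or whether the leaderless network converges without pacing. Stochastic kinetics also remains to be studied, since a scarce autocatalytic enzyme can go extinct in a small volume.

## References

1. A. Singh, C. Wiuf, A. Behera, M. Gopalkrishnan. A reaction network scheme which implements inference and learning for Hidden Markov Models. arXiv:1906.09410, 2019.
2. C. Wiuf, A. Behera, A. Singh, M. Gopalkrishnan. A reaction network scheme for hidden Markov model parameter learning. *J. R. Soc. Interface* 20, 2023.
3. L. R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proc. IEEE* 77:257–286, 1989.
4. M. V. Virinchi, A. Behera, M. Gopalkrishnan. A reaction network scheme which implements the EM algorithm. arXiv:1804.09062, 2018.
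5. N. E. Napp, R. P. Adams. Message passing inference with chemical reaction networks. *NIPS*, 2013.
6. Y. Fan, X. Zhang, C. Gao, D. Dochain. Automatic implementation of neural networks through reaction networks, Part I. arXiv:2311.18313, 2023.
7. S. Kang, J. Kim. Noise-robust chemical reaction networks training artificial neural networks. arXiv:2410.11919, 2024.
8. F. J. Pineda. Generalization of back-propagation to recurrent neural networks. *Phys. Rev. Lett.* 59:2229–2232, 1987.
9. T. Flynn. A persistent adjoint method with dynamic time-scaling and an application to mass action kinetics. arXiv:2005.00215, 2020.
10. A. Saberi, H. Khalil. Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Trans. Automat. Control* 29:542–550, 1984.
11. E. Akin. *The Geometry of Population Genetics*. Springer, 1979.
12. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, 87–89. CNRS, 1963.
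13. M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
14. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

## Appendix A

### A.1 Identifying the equilibria

Suppose $P(p)>0$, so that no $\hat x_j$ is the zero vector. If every block holds its normalized exact vector, then $c_j$ is proportional to $\hat x_j$, and $Z_j$ takes the value $\hat Z_j(p)$ given by
$$\frac{\hat Z_{\alpha_l}}{k_{\alpha_l}}=\frac{|\hat\alpha_l|}{|\hat\alpha_{l-1}|},\qquad \frac{\hat Z_{\beta_l}}{k_{\beta_l}}=\frac{|\hat\beta_l|}{|\hat\beta_{l+1}|},\qquad \frac{\hat Z_{\xi_l}}{k_{\xi_l}}=\frac{P}{|\hat\alpha_l||\hat\beta_{l+1}|}.\tag{5}$$
These functions are positive and continuous on $\{P>0\}$.

*Proof of Theorem 1.* At an equilibrium of the stated kind, (3) gives $b=s_0=s_jZ_j$. Hence $Z_j>0$, and (1) gives $x_j=c_j/Z_j$. Induction from $\alpha_0$ and from $\beta_L$ shows that $\hat\alpha_l,\hat\beta_l$ are nonzero and that $\alpha_l,\beta_l$ are their normalizations. Then $Z_{\xi_0}=k_{\xi_0}P/|\hat\beta_1|$ forces $P>0$, and $\xi_l=\hat\xi_l$ for all $l$. Equation (2) becomes $n_e=p_eN_e$. Finally, conservation of the enzyme gives
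$$b=s_0=\frac{\tau}{2+\sum_{j\in J}1/\hat Z_j},\qquad s_j=\frac{s_0}{\hat Z_j}.\tag{6}$$
So $p$ is a Baum-Welch fixed point and determines the equilibrium. Conversely, for any Baum-Welch fixed point, the normalized exact vectors together with (6) make (1)–(3) vanish. ∎

### A.2 Tracking the E step

Assume (4) until the end of A.6, and put
$$\omega=\frac1{100L},\qquad \varepsilon=\tau\overline k_E\overline k_M\le\omega^2,\qquad \chi=\frac{1+\omega}{1-\omega}.$$
Note that $\chi^L<1.03$.

Introduce the time $\sigma=\int_0^ts_0\,dt$, and denote $d/d\sigma$ by a prime. Let $\zeta_j=s_0/s_j$ and $X_j=\zeta_jx_j$. Substitution in (1)–(3) gives
$$X_j'=c_j-X_j,\qquad \zeta_j'=Z_j-\zeta_j,\qquad s_0'=\tau-\Big(2+\sum_{j\in J}\frac1{\zeta_j}\Big)s_0,\tag{7}$$
$$p_e'=k_es_0(\tilde n_e-p_e\tilde N_e).\tag{8}$$
In these variables every block of the E step relaxes at rate exactly one.

**Lemma 1.** *Along a positive solution, $\sigma\to\infty$ as $t\to\infty$.*

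*Proof.* Suppose $\sigma$ stays bounded. Since $\zeta_j'\ge-\zeta_j$, each $\zeta_j$ is bounded away from zero. By the last equation of (7), so is $s_0$. But then $\int s_0\,dt$ diverges, a contradiction. ∎

Let $X_{l,e}$ be the sum of the coordinates $(g,h)$ of $X_{\xi_l}$ for which $(l,g,h)$ uses $e$. Then
$$s_0\tilde n_e=\sum_ls_{\xi_l}X_{l,e},\qquad X_{l,e}'=p_ea_{l,e}-X_{l,e},\qquad a_{l,e}:=k_{\xi_l}\,\alpha_l(\partial_eM_l)\beta_{l+1}\in[0,\overline k_E].\tag{9}$$

Call a state **regular** if all forms of the enzyme are present, $P(p)>0$, and each $x_j$ has the same support as $\hat x_j$. Positive states and the equilibria of Theorem 1 are regular.

At a regular state, $c_j$ also has the support of $\hat x_j$, and $\tilde n_e=0$ if and only if $n_e=0$. The vector field is therefore tangent to the set of states with the same support. All derivatives below are taken within that set, and all ratios are taken over supports. Write
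$$u_e=p_e'/p_e,\qquad \rho_{ji}=c_{ji}/X_{ji}.$$
A regular state is **good** if, for all indices,
$$s_0\tilde n_e\le2\tau\overline k_E\,p_e\qquad\text{and}\qquad|\rho_{ji}-1|\le\omega.\tag{10}$$

**Lemma 2.** *A positive solution is good at all sufficiently large times.*

*Proof.* We first bound the speed of the parameters. Since $Z_{\xi_l}\le\overline k_E$, (7) gives $\zeta_{\xi_l}\le2\overline k_E$ eventually. Then
$$s_0\tilde N_e\le Ls_0=\sum_ls_{\xi_l}\zeta_{\xi_l}\le2\tau\overline k_E,$$
so $u_e\ge-2\varepsilon$ by (8). By (9), the ratio $R=X_{l,e}/p_e$ now satisfies
$$R'=a_{l,e}-(1+u_e)R\le\overline k_E-(1-2\varepsilon)R .$$
Hence $R\le2\overline k_E$ eventually. This gives the first condition in (10), and with it $|u_e|\le2\varepsilon$. So eventually $|(\log M_l(g,h))'|\le4\varepsilon$.

For a positive vector function $y(\sigma)$, let $\operatorname{sp}(y)$ be the upper limit, as $\sigma\to\infty$, of the length of the shortest interval containing $0$ and all $y_i'/y_i$. We claim that if $\lambda=\operatorname{sp}(c_j)<\omega$, then
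$$\limsup|\rho_{ji}-1|\le\lambda\qquad\text{and}\qquad\operatorname{sp}(x_j)\le\chi\lambda.\tag{11}$$

Drop the index $j$. By (7), $(\log\rho_i)'=1+c_i'/c_i-\rho_i$. Comparison with logistic equations gives the first assertion. Next, $\delta=\log(\rho_i/\rho_m)$ satisfies
$$\delta'=c_i'/c_i-c_m'/c_m-\bar\rho\,\delta$$
with $\bar\rho$ between $\rho_i$ and $\rho_m$. Therefore $\limsup|\delta|\le\lambda/(1-\lambda)$, and
$$\limsup|\rho_i-\rho_m|\le\lambda\frac{1+\lambda}{1-\lambda}\le\chi\lambda .$$
The numbers $x_i'/x_i=\rho_i-1-\zeta'/\zeta$ have mean zero under the weights $x_i$. The interval they span thus contains $0$, and (11) follows.

Each logarithmic derivative of $c_{\alpha_l}$ is a convex combination of the numbers $(\log\alpha_{l-1,g})'+(\log M_{l-1}(g,h))'$. Hence $\operatorname{sp}(c_{\alpha_l})\le\operatorname{sp}(\alpha_{l-1})+8\varepsilon$. Since $8\varepsilon L\chi^L<\omega$, induction with (11) from $\operatorname{sp}(\alpha_0)=0$ gives
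$$\operatorname{sp}(c_{\alpha_l})\le8\varepsilon l\chi^{l-1},\qquad \operatorname{sp}(\alpha_l)\le8\varepsilon l\chi^l .$$
The same bounds hold for $\beta_l$, with $L-l$ in place of $l$. Finally,
$$\operatorname{sp}(c_{\xi_l})\le\operatorname{sp}(\alpha_l)+8\varepsilon+\operatorname{sp}(\beta_{l+1})\le8\varepsilon L\chi^L .$$
Thus $\operatorname{sp}(c_j)<\omega$ for every $j$, and (11) gives the second condition in (10). ∎

We record two consequences of goodness. For nonnegative vectors with a common support, call the largest coordinate ratio divided by the smallest their *distortion*. Distortion is submultiplicative, and does not increase when a nonnegative matrix is applied to both vectors.

By (10), $x_j$ and $c_j$ have distortion at most $\chi$. Inductively, $x_j$ and $\hat x_j$ have distortion at most $\chi^l$ for $j=\alpha_l$, at most $\chi^{L-l}$ for $j=\beta_l$, and at most $\chi^L$ for $j=\xi_l$. So at a good state
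$$\frac1{1.03}\le\frac{x_{ji}}{\hat x_{ji}/|\hat x_j|}\le1.03,\qquad\text{and hence}\qquad s_0n_e\le2.06\,\tau\overline k_E\,p_e.\tag{12}$$

### A.3 Constructing a Lyapunov function

We measure the error in a block by its effect on the posterior. Define weights $m_{\alpha_l}=\hat\beta_l$, $m_{\beta_l}=\hat\alpha_l$ and $m_{\xi_l}=1$. Using coordinatewise products, define probability vectors
$$q_j\propto\hat x_jm_j,\qquad y_j\propto x_jm_j,\qquad z_j\propto c_jm_j .$$
Thus $q_j$ is the law under $Q$ of $Y_l$, or of $(Y_l,Y_{l+1})$ when $j=\xi_l$. At a good state, the distortion bound gives $r_j:=y_j/q_j\le1.03$.

Let $\mathcal H(y,q)=\sum_i(\sqrt{y_i}-\sqrt{q_i})^2$. This squared Hellinger distance is convex in $y$, and does not increase when one Markov kernel is applied to both arguments. Put $d_j=\mathcal H(y_j,q_j)$. The constant vectors $\alpha_0$ and $\beta_L$ are exact, so for them $r=1$ and $d_{\alpha_0}=d_{\beta_L}=0$. Define
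$$W=\sum_{l=0}^{L-1}d_{\xi_l}+10\sum_{l=1}^{L-1}\big((L-l)\,d_{\alpha_l}+l\,d_{\beta_l}\big),\qquad \Phi=f-\frac W{L^2},$$
$$d=\sum_{j\in J}d_j,\qquad \Gamma=\sum_e\frac{(p_e')^2}{k_es_0p_e},\qquad D=\Gamma+\frac d{L^2}.$$

**Lemma 3.** *At every good state:*

*(a)* $\Phi'\ge D/2$;

*(b)* $W\le10L^3D$ *and* $W'\le L^2D$;

*(c)* $\underline k_Ms_0G^2\le2D$ *and* $\|p'\|_p^2\le\overline k_Ms_0D$.

*Proof.* Let $T=(\sum_en_eu_e^2)^{1/2}$. By (12), $T^2\le2.06\,\varepsilon\Gamma$. Hence
$$T\sqrt d\le0.0144\,\sqrt\Gamma\,\frac{\sqrt d}L\le0.0072\,D.\tag{13}$$

*Step 1: one block.* Let $U_l=(\log M_l)'(Y_l,Y_{l+1})$ and $U=\sum_lU_l$. Any sum of distinct $U_l$ has at most $2L$ terms of the form $u_e$, and the expected number of occurrences of $e$ is at most $n_e$. By Cauchy–Schwarz, such a sum has second moment at most $2LT^2$ under $Q$. So do its conditional expectations.

Put $F_j=m_j'/m_j$. Then $F_{\xi_l}=0$, and expanding $\hat\beta_l$ and $\hat\alpha_l$ as sums over paths gives
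$$F_{\alpha_l}=\mathbb E_Q\Big[\sum_{i\ge l}U_i\Bigm|Y_l\Big],\qquad F_{\beta_l}=\mathbb E_Q\Big[\sum_{i<l}U_i\Bigm|Y_l\Big].$$
Let $\bar U_j$ be the conditional expectation of $U$ given the variable whose law is $q_j$. Differentiating $q_j$, and differentiating $y_j\propto X_jm_j$ by means of (7), we get
$$q_j'=q_j(\bar U_j-\mathbb E_QU),\qquad y_j'=\mu_j(z_j-y_j)+y_j(F_j-\mathbb E_{y_j}F_j),$$
where $\mu_j=\sum_iy_{ji}\rho_{ji}\in[1-\omega,1+\omega]$.

Insert these in
$$d_j'=\sum_i\big(\sqrt{y_{ji}}-\sqrt{q_{ji}}\big)\Big(\frac{y_{ji}'}{\sqrt{y_{ji}}}-\frac{q_{ji}'}{\sqrt{q_{ji}}}\Big).$$
By convexity, the term containing $\mu_j$ is at most $\mu_j(\mathcal H(z_j,q_j)-d_j)$. By Cauchy–Schwarz, the other terms total at most
$$\sqrt{d_j}\Big(\sqrt{\mathbb E_{y_j}F_j^2}+\sqrt{\mathbb E_{q_j}\bar U_j^2}\Big)\le(\sqrt{1.03}+1)\,T\sqrt{2Ld_j}.$$
Therefore
$$d_j'\le(1+\omega)\mathcal H(z_j,q_j)-(1-\omega)d_j+3T\sqrt{Ld_j}.\tag{14}$$

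*Step 2: summing over blocks.* The kernel
$$Q(Y_l=h\mid Y_{l-1}=g)=M_{l-1}(g,h)\hat\beta_{lh}/\hat\beta_{l-1,g}$$
sends $y_{\alpha_{l-1}}$ to $z_{\alpha_l}$ and $q_{\alpha_{l-1}}$ to $q_{\alpha_l}$. Hence $\mathcal H(z_{\alpha_l},q_{\alpha_l})\le d_{\alpha_{l-1}}$. The kernel $Q(Y_l\mid Y_{l+1})$ likewise gives $\mathcal H(z_{\beta_l},q_{\beta_l})\le d_{\beta_{l+1}}$.

For $\xi_l$, let $A=\big(r_{\alpha_l}(Y_l)\,r_{\beta_{l+1}}(Y_{l+1})\big)^{1/2}$. Then $(z_{\xi_l}/q_{\xi_l})^{1/2}=A/\|A\|$, with norms in $L^2(Q)$. Moreover
$$\big\|A/\|A\|-1\big\|\le2\|A-1\|\le2\Big(\sqrt{1.03\,d_{\alpha_l}}+\sqrt{d_{\beta_{l+1}}}\Big).$$
Squaring and using Cauchy–Schwarz gives $(1+\omega)\mathcal H(z_{\xi_l},q_{\xi_l})\le8.2\,(d_{\alpha_l}+d_{\beta_{l+1}})$.

Now add the inequalities (14) with the weights in $W$. Each $d_{\xi_l}$ has coefficient $-(1-\omega)\le-0.99$. An $\alpha$ or $\beta$ block of weight $10a$ has coefficient
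$$-10a(1-\omega)+10(a-1)(1+\omega)+8.2\le-10+20L\omega+8.2=-1.6 .$$
There are fewer than $3L$ blocks and every weight is at most $10L$. The last terms of (14) therefore contribute at most $30L\,T\sqrt L\sqrt{3Ld}$, so
$$W'\le-0.99\,d+52L^2T\sqrt d.\tag{15}$$
With (13) and $W\le10Ld$, this proves (b).

*Step 3: the likelihood.* We have $y_{\xi_l}=\xi_l$ and $q_{\xi_l}=\hat\xi_l$, and each triple uses at most two parameters. By Cauchy–Schwarz,
$$\sum_e\frac{(\tilde n_e-n_e)^2}{n_e}\le2\sum_{l,g,h}\frac{(\xi_{lgh}-\hat\xi_{lgh})^2}{\hat\xi_{lgh}}\le2(\sqrt{1.03}+1)^2d\le9d.\tag{16}$$
The $p_e'$ sum to zero in each row, so (8) gives
$$\sum_e\tilde n_eu_e=\sum_e(\tilde n_e-p_e\tilde N_e)u_e=\Gamma .$$
By (16), $f'=\sum_en_eu_e\ge\Gamma-3T\sqrt d$. Combining this with (15) and (13),
$$\Phi'\ge0.99\,D-55\,T\sqrt d\ge D/2 .$$
This proves (a).

*Step 4: the gradient.* The map $n\mapsto(n_e-p_eN_e)_e$ is the $\|\cdot\|_p$-orthogonal projection onto vectors with zero row sums. By (8), (12) and (16),
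$$\underline k_Ms_0G^2\le2\Gamma+2\underline k_Ms_0\|n-\tilde n\|_p^2\le2\Gamma+38\varepsilon d\le2D .$$
The other inequality in (c) follows from the definition of $\Gamma$. ∎

### A.4 Convergence analysis

We use the Łojasiewicz inequality [12]. If $F$ is real analytic near a point $\varphi_0$ of an analytic Riemannian manifold, then for some $\eta\in(0,1/2]$ and $C>0$ we have $|F-F(\varphi_0)|^{1-\eta}\le C\|\operatorname{grad}F\|$ near $\varphi_0$.

*Proof of Theorem 2.* By Lemmas 1 and 2 we may work on a half-line $\sigma\ge\sigma_0$ on which the state is good. Below, $c$ and $C$ are positive constants that may depend on the solution.

*Step 1: the reactions do not stall.* The function $\Phi$ is nondecreasing and $\Phi\le f\le0$. So $\Phi$ has a limit $f_\infty$, the function $D$ is integrable, and $p$ stays in a compact subset of $\{P>0\}$. By (12), $Z_j\ge\hat Z_j/1.03^2\ge c$. By (7), each $\zeta_j$, and then $s_0$, is bounded away from zero.

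By Lemma 3(b), $W$ is integrable and $W'$ is bounded above by an integrable function. Since $W\ge0$, it follows that $W\to0$. Hence $f\to f_\infty$.

*Step 2: the parameters converge.* Put $\varphi_e=\sqrt{p_e}$, so that $\varphi$ lies on a product of unit spheres. On that manifold the function $F(\varphi)=f((\varphi_e^2)_e)$ is analytic wherever $P>0$, including at points with zero coordinates. Its gradient has coordinates $2\varphi_e(\partial_ef-N_e)$, and so has norm $2G$.

The solution approaches the compact level set $\{F=f_\infty\}$. Cover that set by finitely many neighborhoods on which the Łojasiewicz inequality holds, and take the smallest $\eta$. For large $\sigma$ this gives
$$|f-f_\infty|^{1-\eta}\le CG.\tag{17}$$
Let $\Delta=f_\infty-\Phi\ge0$. Since $\Delta\le|f-f_\infty|+W/L^2$, Lemma 3(b,c) gives $\Delta^{1-\eta}\le C\sqrt D$ for large $\sigma$.

If $\Delta$ ever vanishes, then $D=0$ and $p$ is constant from then on. Otherwise Lemma 3(a,c) gives
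$$-(\Delta^\eta)'\ge\tfrac\eta2\Delta^{\eta-1}D\ge c\sqrt D\ge c\,\|p'\|_p .$$
The norm $\|\cdot\|_p$ dominates the Euclidean norm, so the path of $p$ has finite length. In both cases $p$ converges to some $p^*$, and
$$\|p-p^*\|\le C\Delta^\eta,\qquad \Delta'\le-c\,\Delta^{2-2\eta}.\tag{18}$$

*Step 3: the other species converge.* If $c_j$ converges, then by (7) so do $X_j$, $\zeta_j=|X_j|$ and $x_j=X_j/\zeta_j$. Apply this to the $\alpha_l$ in increasing order, to the $\beta_l$ in decreasing order, and then to the $\xi_l$. By (7), $s_0$ and the $s_j=s_0/\zeta_j$ converge to positive limits $s^*$ and $s_j^*$. The limit of the solution is an equilibrium, and Theorem 1 applies to it.

*Step 4: the KKT conditions.* Evaluate $\partial_ef$ and $N_e$ at $p^*$, and suppose that $\partial_ef>N_e$. Then $p_e^*=0$. Choose $\lambda\in(0,1)$ with $\lambda\,\partial_ef>N_e$, and let $R=\sum_ls^*_{\xi_l}X_{l,e}$. By (9), $R\to0$.

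By (5), (6) and the product rule,
$$\sum_ls^*_{\xi_l}a_{l,e}\longrightarrow s^*\sum_l\frac{\hat\alpha_l(\partial_eM_l)\hat\beta_{l+1}}P=s^*\partial_ef .$$
Equations (8) and (9) therefore read
$$R'=(s^*\partial_ef+o(1))\,p_e-R,\qquad p_e'=k_e\big[(1+o(1))R-(s^*N_e+o(1))\,p_e\big].$$
It follows that
$$(p_e+\lambda k_eR)'=k_e\Big[(1-\lambda+o(1))R+\big(s^*(\lambda\,\partial_ef-N_e)+o(1)\big)p_e\Big]>0$$
for large $\sigma$. But $p_e+\lambda k_eR$ is positive and tends to zero, a contradiction. ∎

### A.5 Avoiding saddles

We use the center-stable manifold theorem [13, Theorem III.7] in the following form. Suppose the derivative of a smooth diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that all points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension.

*Proof of Theorem 3.* Call an equilibrium from Theorem 1 a *saddle* if the Hessian $A$ of $f$ along the face of its parameter vector has a positive eigenvalue. We first show that saddles are linearly unstable.

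Let $\mathcal F$ be the set of states with the same support as a given saddle. At the saddle, $\rho_{ji}=1$, and (9) gives $s_0\tilde n_e\le\tau\overline k_Ep_e$. Hence all nearby states of $\mathcal F$ are good, and Lemma 3 gives $\Phi'\ge cG^2$ at those states.

On $\mathcal F$ the function $\Phi$ is smooth. It has a critical point at the saddle, because $f$ is critical there and $W$ attains its minimum $0$. Let $\Phi_2$ be its quadratic Taylor term, and let $K$ be the linearization on $\mathcal F$ of the dynamics in the time $\sigma$. For a tangent vector $z$, write $z_p$ for its parameter component.

Since $W\ge0$, we have
$$\Phi_2(z)\le\tfrac12\langle Az_p,z_p\rangle\le C\|Az_p\|^2 .$$
Near the saddle, $G$ is comparable to the norm of the gradient of $f$ along the face. Comparing quadratic terms in $\Phi'\ge cG^2$ therefore shows that, along $z'=Kz$,
$$\Phi_2(z)'\ge c_1\|Az_p\|^2\ge c_2\,\Phi_2(z)$$
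with $c_1,c_2>0$.

Choose $z$ tangent to the manifold $\{x_j=\hat x_j/|\hat x_j|\text{ for all }j\}$, with $\langle Az_p,z_p\rangle>0$. On this manifold $W=0$, so $\Phi_2(z)>0$. Then $\Phi_2(e^{\sigma K}z)$ grows exponentially, and $K$ has an eigenvalue with positive real part. Up to the positive factor $s_0$, the map $K$ is a restriction of the Jacobian of (1)–(3). So that Jacobian also has such an eigenvalue.

Work in the affine hull of the states, and cut off the vector field outside a neighborhood of the polytope. Its time-one map is then a diffeomorphism. Cover the saddles by countably many of the neighborhoods supplied by the center-stable manifold theorem. A solution converging to a saddle eventually stays in one of them. Its initial state thus lies in a countable union of diffeomorphic images of discs of positive codimension, which is a null set.

For the last assertion, consider the Hessian of the function $F$ of A.4 at $\varphi^*=\sqrt{p^*}$. Since $F$ is even in each coordinate, this Hessian is block diagonal. One block is congruent to the Hessian of $f$ along the face. The others are the numbers $2(\partial_ef-N_e)$ for the $e$ with $p_e^*=0$. So the Hessian of $F$ is nonsingular at a nondegenerate KKT point. If that point is not a saddle, the Hessian is negative definite, and the point is a strict local maximum. ∎

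### A.6 Bounding the rate of convergence

*Proof of Theorem 4.* Suppose $\|p-p^*\|$ is $O(\sigma^{-a})$ with $a>0$, or $O(e^{-a\sigma})$ with $0<a<1$. Each equation in (7) is linear in its own variable, with damping at least $1$. By variation of constants, taken in the order of Step 3 of A.4, the same bound holds for every species. Also $\sigma/t\to s^*$. It therefore suffices to estimate $\|p-p^*\|$ in terms of $\sigma$.

*Part 1.* We may decrease $\eta$ so that $\eta<1/2$. Then (18) gives $\Delta=O(\sigma^{-1/(1-2\eta)})$, and so $\|p-p^*\|=O(\sigma^{-\eta/(1-2\eta)})$.

*Part 2.* Evaluate everything at $p^*$, and put $\Lambda_0=\Lambda/|H|$. We claim that
$$|\hat\alpha_l|\,\psi_{hv_{l+1}}\hat\beta_{l+1,h}\le\Lambda_0P\qquad(0\le l<L,\ h\in H).\tag{19}$$
For $l=0$ this follows from $\pi_h\psi_{hv_1}\hat\beta_{1h}\le P$. For $l\ge1$, the KKT conditions give
$$\hat\alpha_{lg}\psi_{hv_{l+1}}\hat\beta_{l+1,h}\le\partial P/\partial\theta_{gh}\le PN_{\theta_{gh}} .$$
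Summing over $g$ proves (19), since the row totals for $\theta$ add up to $L-1$.

Multiplying (19) by $\theta_{gh}$ and summing over $g,h$ gives the upper bound in
$$P\le|\hat\alpha_l||\hat\beta_l|\le\Lambda P\qquad(0\le l\le L).\tag{20}$$
The lower bound and the case $l=L$ are immediate.

For $l<L$, choose $h$ with $Q(Y_{l+1}=h)\ge1/|H|$, so that $P\le|H|\hat\alpha_{l+1,h}\hat\beta_{l+1,h}$. The fixed point equation gives $\psi_{hv_{l+1}}\ge1/(|H|L)$. Inserting both bounds in (19) yields $|\hat\alpha_l|\le\Lambda^2|\hat\alpha_{l+1}|$. With (20),
$$\frac{|\hat\beta_l|}{|\hat\beta_{l+1}|}\ge\frac P{|\hat\alpha_l||\hat\beta_{l+1}|}\ge\Lambda^{-3}.$$
By (5), every $\hat Z_j$ is at least $\underline k_E\Lambda^{-3}$. Now apply (6).

*Part 3.* At a nondegenerate point the Hessian of $F$ is nonsingular, as shown in A.5. Hence $|F-F(\varphi^*)|\le C\|\operatorname{grad}F\|^2$ nearby, and $\kappa$ exists.

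Given $\kappa$, (17) and (18) hold with $\eta=1/2$. For large $\sigma$, Lemma 3 gives
$$\Delta\le\Big(\frac2{\kappa\underline k_Ms_0}+10L\Big)D,\qquad \Delta'\le-\frac D2 .$$
Thus $\Delta'\le-\frac1{24}\min\{\kappa\underline k_Ms_0,\,1/L\}\,\Delta$. Since $s_0\to s^*$, we obtain
$$\|p-p^*\|\le C\sqrt\Delta=O(e^{-a\sigma}),\qquad a=\tfrac1{49}\min\{\kappa\underline k_Ms^*,\,1/L\}<1 .$$
The result follows because $as^*>\nu$. ∎

### A.7 Trapping the original network

This subsection is independent of A.2–A.6 and reuses some letters.

In the network of [1], each block has a leader $*$, and each other species $i$ of the block obeys
$$\dot x_i=k_i(x_*c_i-x_ic_*).$$
Permissible rates are arbitrary positive $k_i$. The blocks and their drives are as follows.

- The blocks $\alpha_l$ $(1\le l\le L)$ and $\beta_l,\xi_l$ $(1\le l<L)$ have the drives of Table 1, without the factor $k_j$. The leader of $\xi_l$ is $\xi_{lh^*h^*}$.
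- The species $\gamma_{lh}$ $(1\le l\le L)$ has drive $\alpha_{lh}\beta_{lh}$.
- The species $\theta_{gh}$ has drive $\sum_l\xi_{lgh}$, and $\psi_{hw}$ has drive $\sum_{l:\,v_l=w}\gamma_{lh}$.

The reaction table of [1] prints $\beta_{l+1,g}$ in the drive of $\xi_{lgh}$. We use $\beta_{l+1,h}$, as the proofs there do. Every block has total $1$.

*Proof of Theorem 5.* Take $\theta_{gh}=\pi_h$, and let both rows of $\psi$ be the empirical distribution of $v$. The posterior then equals the prior, and these parameters form a positive Baum-Welch fixed point.

*Step 1: a spurious equilibrium.* Let $H=\{1,2\}$ with $h^*=1$, and let $\bar v$ be the symbol other than $v_1$. Put $m=\#\{l\ge2:v_l=v_1\}$, so that $1\le m\le L-2$. By the intermediate value theorem there are $q,r\in(0,1)$ with
$$q=\frac{\pi_2r}{\pi_1+\pi_2r},\qquad r=\frac{m+q}{L-1+q}.\tag{21}$$
For a small $\delta>0$, define a *base state* by
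$$\theta_{12}=\theta_{22}=1,\qquad \psi_{1v_1}=1,\qquad \psi_{2v_1}=r,\qquad \beta_l=(\tfrac12,\tfrac12),$$
$$\alpha_1=\gamma_1=(1-q,q),\qquad \alpha_l=\gamma_l=(0,1)\ \ (l\ge2),\qquad \xi_{l12}=1-\delta,\qquad \xi_{l22}=\delta .$$
This is an equilibrium. In each $\xi$ block the leader and its drive both vanish, and every other block is proportional to its drive.

Use coordinates $z=(\xi_{l21},\xi_{l22})_l$, $u=(\theta_{11},(\xi_{l11})_l)$ and $y$, where $y$ has one coordinate from each remaining block. The equations have the polynomial form
$$\dot z=O(\|u\|),\qquad \dot u=A(z,u,y)\,u,\qquad \dot y=F(z,u,y).$$
We show that, at the base state, all eigenvalues of $A$ and of $\partial_yF$ have negative real part.

*Step 2: the matrix $A$.* For $l\ge2$ we have $\alpha_{l1}=0$, so the row of $\xi_{l11}$ has only a diagonal entry, which is negative. It remains to treat the $2\times2$ block for $\theta_{11}$ and $\xi_{111}$. Its trace is negative.

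Let $k$ be the rate for the first row of $\theta$, and let $k_{12},k_{22}$ be the rates for $\xi_{112},\xi_{122}$. The determinant of the block is
$$\frac k2\Big[(L-1)(1-\delta)\,\psi_{2v_2}\big(k_{12}(1-q)+k_{22}q\big)-(1-q)\,\psi_{1v_2}\big(k_{12}(1-\delta)+k_{22}\delta\big)\Big].$$
We have $(L-1)\psi_{2v_2}\ge\psi_{1v_2}$. This is trivial if $v_2\ne v_1$, and follows from $r\ge1/(L-1)$ otherwise. Also $\psi_{2v_2}>0$. The determinant is therefore positive at $\delta=0$. Fix $\delta>0$ so small that it remains positive.

*Step 3: the matrix $\partial_yF$.* Order the coordinates as
$$\theta_{21};\quad(\alpha_{l1})_{l\ge2};\quad(\beta_{l1})_{l<L};\quad(\gamma_{l1})_{l\ge2};\quad\psi_{1\bar v};\quad(\psi_{2v_1},\alpha_{12},\gamma_{12}).$$
Every coordinate before the last triple has a negative diagonal entry. The other entries in those rows are as follows.

- The row of $\theta_{21}$ has none.
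- The row of $\alpha_{l1}$ involves only $\theta_{21}$, which is a factor of its drive when $u=0$.
- The row of $\beta_{l1}$ involves only $\theta_{21}$, since the two drives in that block differ by a multiple of $\theta_{21}$ when $u=0$.
- The row of $\gamma_{l1}$ involves only $\alpha_{l1}$.
- The row of $\psi_{1\bar v}$ involves only the $\gamma_{l1}$ with $l\ge2$.

So the matrix is block triangular, and only the last triple remains. With the earlier coordinates at their base values, its members relax at positive rates $a_1,a_2,a_3$ towards
$$\frac{m+\gamma_{12}}{L-1+\gamma_{12}},\qquad\frac{\pi_2\psi_{2v_1}}{\pi_1+\pi_2\psi_{2v_1}},\qquad\alpha_{12},$$
respectively. The product of the derivatives of these three functions is
$$\vartheta=(1-q)\Big(\frac q{m+q}-\frac q{L-1+q}\Big)\in(0,1).$$
The characteristic equation is $\prod_i(1+\lambda/a_i)=\vartheta$. It has no root with $\operatorname{Re}\lambda\ge0$, since there the left side has modulus at least $1$.

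*Step 4: nearby solutions converge.* Choose inner products for which $A$ and $\partial_yF$ have negative definite symmetric parts at the base state. On a small convex neighborhood of the base state, and for every equilibrium $(z^\circ,0,y^\circ)$ in it, we then have
$$\tfrac d{dt}\|u\|\le-c\|u\|,\qquad \|\dot z\|\le C\|u\|,$$
$$\tfrac d{dt}\|y-y^\circ\|\le-c\|y-y^\circ\|+C(\|z-z^\circ\|+\|u\|).$$

First take the equilibrium to be the base state. A solution that starts sufficiently close stays as close as we wish, $u\to0$, and $z$ tends to a limit $z_\infty$ with $\|z_\infty-z(0)\|\le(C/c)\|u(0)\|$. The implicit function theorem supplies a nearby equilibrium $(z_\infty,0,y_\infty)$. Applying the last inequality to it gives $y\to y_\infty$.

Now restrict to positive initial states near the base state for which $\xi_{121}(0)>C'\|u(0)\|$, with $C'$ a sufficiently large constant. They form a nonempty open set, and from them $\xi_{121}$ has a positive limit. At the limit, $\theta_{22}>0$ and
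$$\theta_{21}=\frac{\sum_l\xi_{l21}}{\sum_l(\xi_{l21}+\xi_{l22})}>0 .$$
If the limiting parameters were a Baum-Welch fixed point, then $\Omega=\partial f/\partial\theta_{21}-\partial f/\partial\theta_{22}$ would vanish there. By continuity, it is enough to show that $\Omega\ne0$ at the base state.

*Step 5: the limit is not a fixed point.* At the base parameters, the posterior gives mass $1-q$ to the path $(1,2,\dots,2)$ and mass $q$ to $(2,\dots,2)$. Hence
$$\frac{\partial f}{\partial\theta_{22}}=L-2+q,\qquad \frac{\partial f}{\partial\theta_{21}}=\sum_{l=2}^LQ(Y_{l-1}=2)\frac{\psi_{1v_l}}{\psi_{2v_l}}=\begin{cases}(m-1+q)/r&\text{if }v_2=v_1,\\ m/r&\text{if }v_2\ne v_1.\end{cases}$$
By (21), $\Omega=1-1/r<0$ in the first case, and $\Omega=1-q/r$ in the second.

In the second case $\Omega$ vanishes only if $q=r$. Then (21) forces $r$ to be the positive root of $r^2+(L-2)r=m$, and $\pi_1/\pi_2=1-r$. This is the excluded value of $\pi$. ∎
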